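# Nested and Partitioned Booking Limits under Customer Choice and Cancellations

Claude

*Autonomous unpublished manuscript*

A booking limit closes a fare class when the class is full, and a cancellation opens it again. Partitioned booking limits are known to be asymptotically optimal under the spiked multinomial logit (spiked-MNL) choice model when nobody cancels. We ask whether this survives reopening. We consider networks with stationary Poisson arrivals and no overbooking, in which all bookings are cancelled at the same rate and refunded in full. For the spiked-MNL model with nonnegative spikes, we show that standard nesting is asymptotically optimal at every cancellation rate. In contrast, at any positive cancellation rate, partitioned limits can be asymptotically optimal if and only if some optimal fluid solution offers at most one class per itinerary for only part of the time. If the spike multiplies attractiveness by at most $\beta$, then at every positive cancellation rate the worst-case asymptotic revenue ratio is exactly $1/\beta$ for partitioned limits equal to the planned sales, and exactly $\beta/(2\beta-1)$ for the best partitioned limits. Finally, among choice models that satisfy a positivity and substitution condition, the Markov chain models are exactly those for which partitioned limits remain asymptotically optimal on every network when customers cancel.

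*Key words:* network revenue management; booking limits; cancellations; spiked multinomial logit model; Markov chain choice model

## 1. Introduction

Many airline reservation systems decide which fare classes to sell by counting bookings. A *partitioned* booking limit policy keeps a count for each product, and offers the product while its count is below a limit. A *nested* policy instead limits the combined count of a fare class and all cheaper classes of the same itinerary.

Cao, Kleywegt, and Wang (2022) studied these controls under the spiked-MNL model, in which the cheapest open class of each itinerary receives extra attractiveness. They set the limits equal to the sales planned by the choice-based deterministic linear program (CDLP), and proved that the resulting partitioned policy is asymptotically optimal. Their proof follows the products as they close one after another. As they note, a closed product stays closed provided that there are no cancellations.

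With cancellations, the counts go down as well as up. Suppose that the plan for a flight is to offer Classes 1, 2, and 3 for part of the horizon, and only the most expensive Class 1 for the rest. Without cancellations, Classes 2 and 3 fill at about the same time, and Class 1 then receives the spike. With cancellations, partitioned limits reopen Classes 2 and 3 separately, and either one takes the spike away from Class 1. In a large system each reopening is brief, but reopenings are proportionally frequent, so their effect does not vanish.

To isolate this effect, we use a model in which cancellations are otherwise harmless. Arrivals are stationary, all bookings are cancelled at one rate $\mu$, refunds are full, and there is no overbooking. The CDLP is then unchanged except that its horizon is shorter. Let $\theta$ be the factor by which demand and capacity are scaled. Our contributions are as follows.

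- Under the spiked-MNL model with nonnegative spikes, standard nesting of the planned sales loses $O(\sqrt\theta)$ revenue, uniformly in $\mu\ge 0$ (Theorem 1).
- Under the same model with $\mu>0$, we determine the instances on which partitioned limits can be asymptotically optimal. On all other instances, every choice of partitioned limits loses revenue of order $\theta$ (Theorem 2).
- When the spike multiplies attractiveness by a factor between $1$ and $\beta$, we find the exact worst-case asymptotic ratio to the optimal revenue (Theorem 3 and Table 1).
- For $\mu>0$, and among choice models that satisfy a positivity and substitution condition, partitioned limits are asymptotically optimal on every network if and only if the choice model is a Markov chain model (Theorem 4).

**Table 1.** Worst-case asymptotic revenue ratios over spiked-MNL networks with spike factors in $[1,\beta]$. The two partitioned entries for $\mu=0$ follow from Cao et al. (2022).

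| Policy | $\mu=0$ | any $\mu>0$ |
|---|---|---|
| Partitioned, planned sales as limits | $1$ | $1/\beta$ |
| Partitioned, best limits | $1$ | $\beta/(2\beta-1)$ |
| Standard nesting of planned sales | $1$ | $1$ |

**Notation.** Vectors and matrices are in boldface, and inequalities between them hold componentwise. The vector of ones is $\mathbf 1$, and $\mathbb 1\{\cdot\}$ is an indicator.

## 2. Literature Review

The CDLP is due to Gallego et al. (2004), and Liu and van Ryzin (2008) related it to the efficient sets of Talluri and van Ryzin (2004). Gallego et al. (2015) gave an equivalent sales-based linear program (SBLP) for attraction models. Dai et al. (2014) introduced the spiked-MNL model. The work closest to ours is Cao et al. (2022), from which we take the model, the booking limits, and one structural theorem.

For independent demand, Cooper (2002) proved that partitioned limits are asymptotically optimal. Under MNL choice, Li et al. (2026) obtain constant regret with policies that are updated after every customer. Barbier et al. (2020) optimize over policies that never reopen a product. Partitioned limits without cancellations also describe a retailer who displays all remaining stock; see Feldman et al. (2026) for general choice models and Mouchtaki et al. (2021) for the Markov chain model of Blanchet et al. (2016). Feldman and Topaloglu (2017) showed that the CDLP for that model has an optimal solution on a nested sequence of assortments. In view of these results, we claim novelty for Theorem 4(a) only when $\mu>0$.

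Cancellations have their own literature. Subramanian et al. (1999) derived optimal state- and time-dependent booking limits for one flight. Sierag et al. (2015) gave dynamic programs and heuristics that combine cancellations with customer choice. Dai et al. (2019) developed fluid models and asymptotically optimal policies for networks with cancellations and no-shows, and our Proposition 1 is a simple result of that type. We are not aware of earlier work that determines when *static booking limits* attain the fluid bound under both choice and cancellations.

Several of our tools adapt known ideas. The unused allocations of a partitioned policy resemble parallel queues with coupled service rates, whose stability region can be nonconvex (Borst et al. 2008). Fluid limits of such systems generally involve averaging over a fast process (Hunt and Kurtz 1994). We avoid computing these averages by using one-sided bounds in the style of reflection maps (Harrison and Reiman 1981). Measuring time by no-purchase events is implicit in the SBLP, and is also the idea behind the epochs of Agrawal et al. (2019).

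## 3. Model Formulation

### 3.1. Bookings and Cancellations

Let $\mathcal F$ be the set of flights, with positive capacities $\mathbf c$, and let $\mathcal J$ be the set of $n$ products. Product $j$ has fare $r_j>0$ and uses the flights indicated by $\mathbf a^j\in\{0,1\}^{\mathcal F}\setminus\{\mathbf 0\}$. A customer who is offered $S\subset\mathcal J$ books $j$ with probability $P_{j:S}$, which is zero for $j\notin S$. She books nothing with probability $P_{0:S}$. Let $\mathbf P_S:=(P_{j:S},\,j\in\mathcal J)$.

In the $\theta$-scaled problem, customers arrive during $[0,T]$ as a Poisson process with rate $\theta\lambda$. Each booking is independently cancelled after an exponential time with rate $\mu\ge0$. A cancellation releases the seats and refunds the fare. Let $N_j(t)$ be the number of bookings of $j$ held at time $t$, with $N_j(0)=0$.

A policy chooses the assortment $S(t)$ without knowledge of the future, and must maintain $\sum_j\mathbf a^jN_j(t)\le\theta\mathbf c$. Its revenue is $Z^\theta:=\sum_j r_jN_j(T)$. Let $z^\theta_{\rm OPT}$ be the supremum of $\mathsf E[Z^\theta]$ over all policies.

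### 3.2. Deterministic Approximation

A booking made at time $s$ survives to departure with probability $e^{-\mu(T-s)}$, so the effective horizon is $T_\mu:=\int_0^Te^{-\mu(T-s)}ds$. For a probability distribution $\alpha$ on assortments, including the empty one, define the sales vector
$$\mathbf x(\alpha):=\lambda T_\mu\sum_S\alpha(S)\mathbf P_S .$$
The CDLP is
$$z^{\rm CDLP}:=\max_\alpha\Big\{\sum_jr_jx_j(\alpha)\ :\ \sum_j\mathbf a^jx_j(\alpha)\le\mathbf c\Big\}.\tag{1}$$

**Proposition 1.** *For every choice model and every $\mu\ge0$, we have $z^\theta_{\rm OPT}\le\theta z^{\rm CDLP}$ and $z^\theta_{\rm OPT}/\theta\to z^{\rm CDLP}$ as $\theta\to\infty$.*

Accordingly, a policy is *asymptotically optimal* if $\mathsf E[Z^\theta]/\theta\to z^{\rm CDLP}$. All proofs are in the Appendix.

### 3.3. The Spiked-MNL Choice Model

Products are partitioned into markets $\mathcal J(h)$, whose arrival rates $\lambda_h>0$ sum to $\lambda$. Each market is partitioned into itineraries $\mathcal J^g$. The products of an itinerary use the same flights and have distinct fares. When discussing one itinerary, we number its classes $1,\dots,n(g)$ from most to least expensive.

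The attractiveness $\tilde v_j(S)$ of product $j$ is $w_j$ if $j$ is the cheapest class of its itinerary in $S$. It is $v_j$ for any other $j\in S$, and $0$ for $j\notin S$. With $v_0>0$, the choice probabilities for $j\in\mathcal J(h)$ are given by
$$\lambda P_{j:S}=\lambda_h\frac{\tilde v_j(S)}{D_h(S)},\qquad D_h(S):=v_0+\sum_{i\in\mathcal J(h)}\tilde v_i(S).$$

**Assumption 1.** *Customers follow the spiked-MNL model, with $w_j\ge v_j>0$ for all $j$.*

Call $S$ *nested-by-revenue* if each $S\cap\mathcal J^g$ has the form $\{1,\dots,k\}$ with $k\ge0$. Theorem 1 of Cao et al. (2022) states that, under Assumption 1, any other assortment is inefficient: some mixture of assortments has strictly greater expected revenue and no greater expected use of any flight. Consequently,
$$\text{every optimal solution of (1) is supported on nested-by-revenue assortments.}\tag{2}$$

## 4. Static Booking Limit Controls

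Fix any optimal solution $\alpha^*$ of (1), and let $\mathbf b:=\mathbf x(\alpha^*)$ be the *planned sales*. We consider the following policies.

- A *partitioned policy* has integer limits $B_j\ge0$ with $\sum_j\mathbf a^jB_j\le\theta\mathbf c$. It offers $j$ exactly when $N_j(t)<B_j$.
- The *planned partitioned policy* uses $B_j=\lfloor\theta b_j\rfloor$.
- The *standard nested policy* offers class $j$ of an itinerary exactly when $\sum_{i\ge k}N_i(t)<\lfloor\theta\sum_{i\ge k}b_i\rfloor$ for all $k\le j$. The sums run over the classes of that itinerary.

The last two are policies of Cao et al. (2022, Section 7.1), computed with horizon $T_\mu$ and applied to bookings net of cancellations. To describe the best that partitioned limits can do, let
$$z^{\rm part}:=\limsup_{\theta\to\infty}\ \frac1\theta\max_{\mathbf B}\mathsf E[Z^\theta],$$
where the maximum is over all partitioned policies. If $z^{\rm part}<z^{\rm CDLP}$, then every choice of limits loses revenue of order $\theta$.

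The next result holds for any choice model and describes what reopening does to a partitioned policy.

**Proposition 2.** *Let $\mu>0$. If $z^{\rm part}=z^{\rm CDLP}$, then (1) has an optimal solution $\alpha$ such that*
$$\alpha(S)>0\ \text{ and }\ x_j(\alpha)>0\quad\Longrightarrow\quad\alpha(S\cup\{j\})>0.\tag{3}$$

The reason is that a closed product with order $\theta$ bookings reopens at a rate of order $\theta$, and the enlarged assortment lasts for a time of order at least $1/\theta$.

## 5. Booking Limits under the Spiked-MNL Model

### 5.1. Asymptotic Optimality of Standard Nesting

**Theorem 1.** *Under Assumption 1, for every $\mu\ge0$, the standard nested policy satisfies*
$$\mathsf E[Z^\theta]\ \ge\ \theta z^{\rm CDLP}-C\big(1+\sqrt{\theta\lambda T}\big),$$
*where $C$ depends only on the fares and the choice model.*

The assortment may change order $\theta$ times, so the proof does not track closing times. It measures time in each market by the discounted expected number of customers who book nothing. On this clock, each product sells at a rate equal to its attractiveness, whatever the other itineraries offer. We show that, up to $O(\sqrt\theta)$, no nonempty set of classes is offered for longer than planned. Examining the moment at which the clock is largest then shows that none is offered for shorter than planned.

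### 5.2. When Partitioned Limits Are Asymptotically Optimal

**Definition 1.** A solution $\alpha$ *rations* product $j$ if $0<\sum_{S\ni j}\alpha(S)<1$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\mu>0$. Then $z^{\rm part}=z^{\rm CDLP}$ if and only if (1) has an optimal solution that rations at most one class of each itinerary. The planned partitioned policy of any such solution loses $O(\sqrt\theta)$.*

**Example 1.** One flight has three classes with fares $100$, $80$, and $75$. Let $v_j=1$, $w_j=4$, $v_0=16$, and $c=\lambda T_\mu/4$. The purchase probability $Q$ and the revenue per customer $R$ are as follows.

| Assortment | $\varnothing$ | $\{1\}$ | $\{1,2\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $Q$ | $0$ | $1/5$ | $5/21$ | $3/11$ |
| $R$ | $0$ | $20$ | $20$ | $240/11$ |

All four satisfy $R\le15+25Q$, with equality only for $\{1\}$ and $\{1,2,3\}$. By (2), the unique optimal solution gives these two assortments weights $5/16$ and $11/16$. It rations both Class 2 and Class 3. Hence, for every $\mu>0$, all partitioned policies lose order $\theta$, while standard nesting loses $O(\sqrt\theta)$.

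### 5.3. Worst-Case Performance of Partitioned Limits

**Theorem 3.** *Suppose that Assumption 1 holds and $w_j\le\beta v_j$ for all $j$.*

*(a) The planned partitioned policy earns at least $\frac1\beta\,\theta z^{\rm CDLP}-O(\sqrt\theta)$ in expectation.*

*(b) Some partitioned policy earns at least $\frac{\beta}{2\beta-1}\,\theta z^{\rm CDLP}-O(\sqrt\theta)$ in expectation.*

*(c) For every fixed $\mu>0$, $T>0$, and $\beta\ge1$, neither factor can be increased, even for a single flight with $w_j=\beta v_j$ for all $j$.*

The policy in (b) is explicit. We reduce each itinerary's plan to a mixture of at most two sets of classes. We then either keep only the sales from the smaller set, or keep both sets and do not count on the spike of the smaller one.

Both factors equal $1$ for the MNL model, and there is no asymptotic loss when $\mu=0$. The loss therefore requires both the spike and cancellations.

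## 6. Booking Limits under General Choice Models

In a *Markov chain choice model*, a customer starts at product $j$ with probability $\gamma_j$, where $\sum_j\gamma_j\le1$. She books the first offered product that she visits. From a product $i$ that is not offered, she moves to $j$ with probability $\rho_{ij}$, and leaves with the remaining probability. We require the matrix $\boldsymbol\rho$ to have spectral radius less than $1$.

The converse part of the next theorem uses the following condition. It holds for every random utility model that gives positive probability to every ranking of $\mathcal J\cup\{0\}$, such as a mixed logit model with positive weights.

**Assumption 2.** *We have $P_{j:S}>0$ whenever $j\in S$. For each product $i$, we have $P_{0:\mathcal J\setminus\{i\}}>P_{0:\mathcal J}$, and $P_{j:\mathcal J\setminus\{i\}}\ge P_{j:\mathcal J}$ for all $j\ne i$.*

**Theorem 4.** *(a) Under a Markov chain choice model, on every network and for every $\mu\ge0$, the planned partitioned policy satisfies*
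$$\mathsf E[Z^\theta]\ \ge\ \theta z^{\rm CDLP}-C\big(1+\sqrt{\theta\lambda T}\big),$$
*where $C$ depends only on the fares and the choice model.*

*(b) Suppose that the choice model satisfies Assumption 2 and is not a Markov chain model. Then, for all $\mu,\lambda,T>0$ and all positive fares, there is a network with one flight per product on which $z^{\rm part}<z^{\rm CDLP}$.*

For (b), we choose capacities that force the assortment $\{j\}$ to be used. If partitioned limits are asymptotically optimal, Proposition 2 then places all $2^{n-1}$ vectors $\mathbf P_S$ with $j\in S$ on one hyperplane. These $n$ hyperplanes yield the balance equations of a Markov chain.

## 7. Conclusion

Without cancellations, partitioned and standard nested limits both attain the fluid bound under the spiked-MNL model with nonnegative spikes. With cancellations, nesting still attains it, while even the best partitioned limits can lose almost half of the revenue when the spike is large. Under Assumption 2, the Markov chain models are the only choice models for which reopening never keeps partitioned limits from the fluid bound.

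The instances that approach the ratios in Theorem 3 have many classes and widely separated fares, and we have not measured the loss on airline data. We have also not analyzed theft nesting, cancellation fees, or class-dependent cancellation rates. The last two change the fluid problem itself.

## Appendix: Proofs

### A.1. Preliminaries

For a bounded measurable function $\varphi$ on $[0,T]$, let
$$\langle\varphi\rangle(t):=\int_0^te^{-\mu(t-s)}\varphi(s)\,ds .$$
We call $\varphi$ the *integrand* of $\langle\varphi\rangle$. Note that $\langle1\rangle(t)\le\langle1\rangle(T)=T_\mu$. For any policy, define
$$X_j:=\theta\lambda\langle P_{j:S(\cdot)}\rangle,\qquad\Delta:=1+\sum_j\sup_{t\le T}|N_j(t)-X_j(t)|.$$
The term $1$ in $\Delta$ absorbs the rounding of a booking limit.

**Lemma A.1.** *For any nonanticipating rule for choosing $S(t)$, we have $\mathsf E[N_j(T)]=\mathsf E[X_j(T)]$ and $\mathsf E[\Delta]\le1+4\sqrt{2n\theta\lambda T}$.*

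*Proof.* The process
$$M_j(t):=N_j(t)-\int_0^t\big(\theta\lambda P_{j:S(s)}-\mu N_j(s)\big)ds$$
is a mean-zero martingale. Since $X_j'=\theta\lambda P_{j:S(\cdot)}-\mu X_j$, we have $N_j-X_j=M_j-\mu\int_0^\cdot(N_j-X_j)$. The solution of this equation is $N_j-X_j=M_j-\mu\langle M_j\rangle$. This proves the first claim, and gives $\sup|N_j-X_j|\le2\sup|M_j|$.

The second moment $\mathsf E[M_j(T)^2]$ is the expected number of jumps of $N_j$. Each customer causes at most two jumps, so $\sum_j\mathsf E[M_j(T)^2]\le2\theta\lambda T$. Doob's inequality and the Cauchy–Schwarz inequality give $\sum_j\mathsf E[\sup|M_j|]\le2\sqrt{2n\theta\lambda T}$. □

We write $Y\lesssim Y'$ if $Y\le Y'+C\Delta$ on every sample path, where $C$ depends only on the choice model. By Lemma A.1, if $X_j(T)\gtrsim\theta d_j$ for all $j$, then
$$\mathsf E[Z^\theta]\ge\theta\sum_jr_jd_j-C'\big(1+\sqrt{\theta\lambda T}\big),\tag{A.1}$$
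where $C'$ depends only on the fares and the choice model.

**Lemma A.2 (Barrier).** *Let $L=\langle\varphi\rangle$, and let $K$ not depend on time. If $L(s)\le K$ whenever $\varphi(s)>0$, then $L\le\max\{K,0\}$ on $[0,T]$. In particular, if $K\gtrsim0$ and $L(s)\lesssim K$ whenever $\varphi(s)>0$, then $L\lesssim K$ on $[0,T]$.*

*Proof.* Let $K^+:=\max\{K,0\}$, and suppose that $L(t)>K^+$. Since $L$ is continuous and $L(0)=0$, there is a last time $s<t$ with $L(s)=K^+$. Then $\varphi\le0$ on $(s,t]$, so $L(t)\le e^{-\mu(t-s)}K^+\le K^+$, a contradiction. □

The lemma applies path by path, so $K$ may be random.

### A.2. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For any policy, define the probability distribution
$$\alpha^\theta(S):=\frac1{T_\mu}\int_0^Te^{-\mu(T-s)}\,\mathsf P[S(s)=S]\,ds.$$
Lemma A.1 gives $\mathsf E[\mathbf N(T)]=\theta\mathbf x(\alpha^\theta)$. Thus $\alpha^\theta$ is feasible for (1), with objective value $\mathsf E[Z^\theta]/\theta$. This proves the upper bound.

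For the limit, fix $\varepsilon\in(0,1)$ and divide $[0,T]$ into $K$ equal intervals. In each interval, offer each $S$ for a fraction $(1-\varepsilon)\alpha^*(S)$ of the time, and offer nothing for the rest. Ignoring capacity, $\mathbf X(t)/\theta$ is deterministic and does not depend on $\theta$. As $K\to\infty$, it converges uniformly to $(1-\varepsilon)\mathbf b\langle1\rangle(t)/T_\mu$. Choose $K$ so that
$$\sum_j\mathbf a^jX_j(t)\le(1-\varepsilon/2)\theta\mathbf c\ \text{ for all }t,\qquad\sum_jr_jX_j(T)\ge(1-2\varepsilon)\theta z^{\rm CDLP}.$$
Make the policy feasible by ending all sales once some flight has less than one free seat. This rule never acts if $\Delta\le\varepsilon\theta\min_fc_f/2$, an event whose probability tends to $1$ by Lemma A.1. Hence $\liminf z^\theta_{\rm OPT}/\theta\ge(1-2\varepsilon)z^{\rm CDLP}$. □

*Proof of Proposition 2.* Choose a sequence $\theta\to\infty$, and partitioned limits along it, such that $\mathsf E[Z^\theta]/\theta\to z^{\rm CDLP}$. Along a subsequence, $\alpha^\theta$ converges to some $\alpha$, which is optimal for (1).

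Let $\tau(S)$ be the expected total time for which $S$ is offered. Then
$$T_\mu\alpha^\theta(S)\le\tau(S)\le e^{\mu T}T_\mu\alpha^\theta(S).$$
Let $j\notin S$. While $S$ is offered, $N_j=B_j$, so the assortment changes to $S\cup\{j\}$ at rate $\mu B_j$. Every product uses a seat, so the total rate of arrivals and cancellations is at most $\theta\nu$, where $\nu:=\lambda+\mu\sum_fc_f$. The number of entries into $S\cup\{j\}$ exceeds the number of exits by at most one. Therefore
$$\mu B_j\,\tau(S)\le1+\theta\nu\,\tau(S\cup\{j\}).$$
Also, $B_j\ge\mathsf E[N_j(T)]=\theta x_j(\alpha^\theta)$. Dividing by $\theta$ and taking limits gives
$$\mu\,x_j(\alpha)\,\alpha(S)\le\nu e^{\mu T}\alpha(S\cup\{j\}),$$
which implies (3). □

### A.3. Proof of Theorem 1

Throughout Sections A.3–A.5, we argue within one market $h$ at a time. First we express the plan on the no-purchase clock. For the market, and for each of its itineraries $g$, define
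$$U:=\lambda_hT_\mu\sum_S\frac{\alpha^*(S)}{D_h(S)}>0,\qquad y_k:=\lambda_hT_\mu\sum_{S:\,S\cap\mathcal J^g=\{1,\dots,k\}}\frac{\alpha^*(S)}{D_h(S)},\quad0\le k\le n(g).$$
By (2) and the definition of $\mathbf b$,
$$\sum_{k\ge0}y_k=U,\qquad b_j=w_jy_j+v_j\sum_{k>j}y_k,\qquad v_0U+\sum_{j\in\mathcal J(h)}b_j=\lambda_hT_\mu.\tag{A.2}$$

For the booking process, let $\xi(t):=\theta\lambda_h/D_h(S(t))$, and define the clock $u:=\langle\xi\rangle$. Then $X_j=\langle\tilde v_j(S(\cdot))\,\xi\rangle$, and
$$v_0u(t)+\sum_{j\in\mathcal J(h)}X_j(t)=\theta\lambda_h\langle1\rangle(t).\tag{A.3}$$
Let $\bar u$ be the maximum of $u$ on $[0,T]$, and let $t^*$ be a time at which it is attained.

**Lemma A.3 (Clock).** *Suppose that $\mathcal J(h)$ is partitioned into groups $I$, with numbers $d_I$ such that $\sum_Id_I\le\sum_{j\in\mathcal J(h)}b_j$. Suppose that the policy ensures $\sum_{j\in I}N_j(T)\le\theta d_I$ for every $I$. Then:*

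*(i) $\bar u\ge u(T)\gtrsim\theta U$.*

*(ii) If $\sum_{j\in I}X_j(t^*)\gtrsim\theta d_I$ for every $I$, then $\sum_{j\in I}X_j(T)\gtrsim\theta d_I$ for every $I$.*

*Proof.* Since $\sum_{j\in\mathcal J(h)}X_j(T)\lesssim\theta\sum_{j\in\mathcal J(h)}b_j$, part (i) follows by comparing (A.3) at time $T$ with (A.2).

For (ii), note that $u(T)\le u(t^*)$ and $\langle1\rangle(T)\ge\langle1\rangle(t^*)$. Thus (A.3) gives
$$\sum_{j\in\mathcal J(h)}X_j(T)\ge\sum_{j\in\mathcal J(h)}X_j(t^*)\gtrsim\theta\sum_Id_I.$$
Now subtract the bounds $\sum_{j\in I'}X_j(T)\lesssim\theta d_{I'}$ for all groups $I'\ne I$. □

*Proof of Theorem 1.* Fix an itinerary. The policy offers a set of classes $\{1,\dots,\kappa(t)\}$, with $\kappa(t)\ge0$. A booking of class $j$ raises the counts $\sum_{i\ge k}N_i$ only for $k\le j$, and these are below their limits whenever $j$ is offered. Hence no count ever exceeds its limit. In particular, the policy respects capacity, and Lemma A.3 applies with the itineraries as groups and their total planned sales as the numbers $d_I$.

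Let $Y_k:=\langle\mathbb 1\{\kappa=k\}\xi\rangle$ and $e_k:=Y_k-\theta y_k$. Then $\sum_{k\ge0}Y_k=u$, and
$$X_j-\theta b_j=w_je_j+v_j\sum_{k>j}e_k.\tag{A.4}$$
For $k\ge1$, summing (A.4) gives
$$G_k:=\sum_{j\ge k}(X_j-\theta b_j)=\sum_{i\ge k}A_{ki}e_i,\qquad A_{ki}:=w_i+\sum_{j=k}^{i-1}v_j>0.$$
We have $G_k\lesssim0$ at all times. When $\kappa(t)=k-1$, the $k$th count is at its limit, so $G_k(t)\gtrsim0$. Since the coefficients $A_{ki}$ are positive, at any time
$$\big[\,G_k\gtrsim0\ \text{ and }\ e_i\lesssim0\ \text{ for all }i\ge k\,\big]\quad\Longrightarrow\quad e_i\gtrsim0\ \text{ for all }i\ge k.\tag{A.5}$$

*Step 1: $e_k\lesssim0$ on $[0,T]$ for all $k\ge1$.* We use induction downward from $k=n(g)$. Consider a time at which $\kappa=k$. If $k<n(g)$, then $G_{k+1}\gtrsim0$, so the induction hypothesis and (A.5) give $e_i\gtrsim0$ for all $i>k$. If $k=n(g)$, there is no such $i$. In both cases, $G_k\lesssim0$ then gives $e_k\lesssim0$. Thus $Y_k\lesssim\theta y_k$ whenever the integrand of $Y_k$ is positive. Lemma A.2 extends this bound to all times.

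*Step 2: $G_1(t^*)\gtrsim0$.* At a time with $\kappa=0$, we have $G_1\gtrsim0$. By Step 1 and (A.5), $e_i\gtrsim0$ for all $i\ge1$ at that time. Therefore
$$Y_0=u-\sum_{i\ge1}Y_i\ \lesssim\ \bar u-\theta\sum_{i\ge1}y_i.$$
The right side is $\gtrsim0$ by Lemma A.3(i). By Lemma A.2, the bound holds at all times. At $t^*$ it reads $\sum_{i\ge1}e_i(t^*)\gtrsim0$. With Step 1, this gives $e_i(t^*)\gtrsim0$ for each $i\ge1$, and hence $G_1(t^*)\gtrsim0$.

*Step 3: the final bookings.* Step 2 holds for every itinerary of the market, so Lemma A.3(ii) gives $G_1(T)\gtrsim0$ for each of them. By Step 1 and (A.5), $e_i(T)\gtrsim0$ for all $i\ge1$. Then (A.4) gives $X_j(T)\gtrsim\theta b_j$, and (A.1) completes the proof. □

### A.4. Proof of Theorem 2

The next lemma identifies partitioned limits that fill in spite of reopening.

**Lemma A.4.** *Let $\mathbf d\ge\mathbf 0$ satisfy $\sum_{j\in\mathcal J^g}d_j\le\sum_{j\in\mathcal J^g}b_j$ for every itinerary $g$. Suppose that each itinerary has a class $k$ such that*

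*(i) $d_j=0$ for $j>k$, and $d_k\le w_kU$;*

*(ii) if $k\ge2$, then $d_{k-1}\le w_{k-1}U-\sigma d_k$, where $\sigma:=(w_{k-1}-v_{k-1})/w_k\ge0$;*

*(iii) $d_j\le v_jU$ for $j<k-1$.*

*Then the partitioned limits $\lfloor\theta d_j\rfloor$ respect capacity and satisfy (A.1). Given (i), condition (ii) holds whenever $d_{k-1}\le v_{k-1}U$.*

*Proof.* Feasibility follows from the itinerary totals, and the last statement follows from $\sigma d_k\le(w_{k-1}-v_{k-1})U$. We have $X_j\lesssim\theta d_j$ at all times, and $X_j\gtrsim\theta d_j$ whenever $j$ is closed. Apply Lemma A.3 with single products as groups. It gives $\bar u\gtrsim\theta U$, and shows that it suffices to prove $X_j(t^*)\gtrsim\theta d_j$ for all $j$. This is trivial for the classes $j>k$, which are never offered.

*Classes $j<k-1$.* The integrand of $L_j:=v_ju-X_j$ is $(v_j-\tilde v_j)\xi$, which is positive only when $j$ is closed. At such times $L_j\lesssim v_j\bar u-\theta d_j$, and the right side is $\gtrsim0$ by (iii). By Lemma A.2, the bound holds at $t^*$, where it reads $X_j(t^*)\gtrsim\theta d_j$.

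*Class $k$.* Whenever it is open, it is the cheapest open class. Thus $L_k:=w_ku-X_k$ has integrand $w_k\xi\,\mathbb 1\{k\text{ is closed}\}$. The same argument, using (i), gives $X_k(t^*)\gtrsim\theta d_k$ and the first bound in
$$L_k(t)\ \lesssim\ w_k\bar u-\theta d_k\ \lesssim\ L_k(t^*)\qquad\text{for all }t.\tag{A.6}$$
The second bound holds because $X_k\lesssim\theta d_k$.

*Class $k-1$.* When it is open, its attractiveness is $v_{k-1}+\sigma w_k\mathbb 1\{k\text{ is closed}\}$. Hence the integrand of
$$L:=v_{k-1}u+\sigma L_k-X_{k-1}$$
vanishes whenever $k-1$ is open. When $k-1$ is closed, (A.6) gives
$$L\ \lesssim\ v_{k-1}\bar u+\sigma(w_k\bar u-\theta d_k)-\theta d_{k-1}.$$
The right side equals $w_{k-1}\bar u-\theta\sigma d_k-\theta d_{k-1}$, which is $\gtrsim0$ by (ii). By Lemma A.2, the bound holds at $t^*$. The second bound in (A.6) then yields $X_{k-1}(t^*)\gtrsim\theta d_{k-1}$. □

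*Proof of Theorem 2.* For an optimal solution and an itinerary, let $\ell$ and $k$ be the smallest and largest indices $i\ge0$ with $y_i>0$. The rationed classes are exactly $\ell+1,\dots,k$.

(*Sufficiency.*) Suppose that $k\le\ell+1$ in every itinerary. We check the conditions of Lemma A.4 for $\mathbf d=\mathbf b$. If $k=0$, then $\mathbf b$ vanishes on the itinerary and the conditions hold with class $1$. Otherwise $y_{k-1}+y_k=U$, and (A.2) gives
$$b_k=w_ky_k\le w_kU,\qquad b_{k-1}=w_{k-1}U-\sigma b_k\ \ (k\ge2),\qquad b_j=v_jU\ \ (j<k-1).$$
Thus the lemma applies, and the loss is $O(\sqrt\theta)$.

(*Necessity.*) Suppose that $z^{\rm part}=z^{\rm CDLP}$, and take the optimal solution $\alpha$ from Proposition 2. Suppose that $k\ge\ell+2$ in some itinerary $g$. Choose $S$ with $\alpha(S)>0$ and $S\cap\mathcal J^g=\{1,\dots,\ell\}$. Since $x_k(\alpha)>0$, (3) gives $\alpha(S\cup\{k\})>0$. This assortment contains class $k$ but not class $\ell+1$, which contradicts (2). □

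### A.5. Proof of Theorem 3

*Part (a).* By (A.2), $b_j\le w_jU\le\beta v_jU$. We first show that
$$\bar u\lesssim\beta\theta U.\tag{A.7}$$
It suffices to consider a path with $\bar u>\beta\theta U$. On such a path, $v_j\bar u-\theta b_j\ge0$ for every product of the market. Lemma A.2 applied to $v_ju-X_j$, as in the proof of Lemma A.4, gives $X_j(t^*)\gtrsim\theta b_j$ for all of them. Then (A.3) at $t^*$ and (A.2) give $\bar u\lesssim\theta U$, which proves (A.7).

Let $m_j:=b_j/(\beta U)\le v_j$. The integrand of $m_ju-X_j$ is positive only when $j$ is closed. At such times, (A.7) gives $m_ju-X_j\lesssim m_j\beta\theta U-\theta b_j=0$. By Lemmas A.2 and A.3(i),
$$X_j(T)\gtrsim m_ju(T)\gtrsim\theta b_j/\beta.$$
Now apply (A.1).

*Part (b).* Fix an itinerary, and let $\psi_k:=r_kw_k+\sum_{j<k}r_jv_j$. Its planned revenue is $\sum_{k\ge1}\psi_ky_k$, and its total planned sales are $\sum_{k\ge1}A_{1k}y_k$. Consider the linear program
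$$\max_{\mathbf y'\ge\mathbf 0}\Big\{\sum_{k\ge1}\psi_ky'_k\ :\ \sum_{k\ge1}y'_k\le U,\quad\sum_{k\ge1}A_{1k}y'_k\le\sum_{k\ge1}A_{1k}y_k\Big\}.$$
Its value is at least the planned revenue, and it has an optimal solution with at most two positive entries.

If at most one entry $y'_k$ is positive, take $d_k=w_ky'_k$ and $d_j=v_jy'_k$ for $j<k$. Here and below, unlisted entries are zero. This vector has the full value of the program.

Otherwise, let the positive entries have indices $\ell<k$, and consider two candidates:

1. $d_\ell=w_\ell y'_\ell$, and $d_j=v_jy'_\ell$ for $j<\ell$. Its revenue is $\psi_\ell y'_\ell$.
2. $d_k=w_ky'_k$, $d_j=v_jy'_k$ for $\ell<j<k$, and $d_j=v_j(y'_\ell+y'_k)$ for $j\le\ell$. Its revenue is at least $\psi_ky'_k+\psi_\ell y'_\ell/\beta$.

The better candidate has revenue at least the weighted average
$$\frac{\beta-1}{2\beta-1}\,\psi_\ell y'_\ell+\frac{\beta}{2\beta-1}\Big(\psi_ky'_k+\frac{\psi_\ell y'_\ell}{\beta}\Big)=\frac{\beta}{2\beta-1}\big(\psi_\ell y'_\ell+\psi_ky'_k\big).$$
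In every case, the entries of $\mathbf d$ sum to at most the itinerary's planned sales. The last positive entry satisfies $d_j\le w_jU$, and the earlier entries satisfy $d_j\le v_jU$. Make this choice in every itinerary and apply Lemma A.4.

*Part (c).* For $\beta=1$, Proposition 1 suffices. Fix $\beta>1$, $\mu>0$, and $T$, and let $q$ be a large integer. Below, $o(1)$ refers to $q\to\infty$, uniformly in $\theta$ and in the limits.

There is one flight and one itinerary. Class 1 has fare $1$, and there are $q^2$ *cheap* classes with distinct fares in $[1/q-1/q^2,\,1/q]$. Let $v_j=1$ and $w_j=\beta$ for all $j$. Let $v_0=q^3$ and $\lambda=q^3/T_\mu$, so that
$$\lambda P_{j:S}\le\tilde v_j(S)/T_\mu.\tag{A.8}$$
In the CDLP, the sales of Class 1 never exceed $\beta$, and offering $\{1\}$ throughout sells $\beta-o(1)$. Offering $\mathcal J$ throughout sells $q^2(1+o(1))$ cheap seats.

Consider any partitioned policy. Let $B$ be the sum of its cheap limits, and let $\tau_0$ be the expected time during which no cheap class is open. By (A.8) and Lemma A.1,
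$$\mathsf E[N_1(T)]\le\theta\min\{\beta,\ 1+(\beta-1)\tau_0/T_\mu\}.\tag{A.9}$$
Suppose that $B\ge1$, so that a cheap class is open at time $0$. A period with no open cheap class ends at rate $\mu B$. Each such period begins with a sale of the only open cheap class, and by (A.8) these sales occur at rate at most $\theta\beta/T_\mu$. Hence $\mu B\tau_0\le\theta\beta T/T_\mu$. With (A.9), this shows that
$$B\ge\theta\sqrt q/2\quad\Longrightarrow\quad\mathsf E[N_1(T)]\le\theta(1+o(1)).\tag{A.10}$$

*Tightness of (b).* Let $c=\beta+(\beta-1)q$. Mix $\{1\}$ with $\mathcal J$, giving $\mathcal J$ the weight $O(1/q)$ at which cheap sales equal $(\beta-1)q$. This solution is feasible, so $z^{\rm CDLP}\ge2\beta-1-o(1)$.

If $B<\theta\sqrt q/2$, then (A.9) bounds the policy's expected revenue by $\theta\beta+B/q\le\theta(\beta+o(1))$. Otherwise, (A.10) bounds it by $\theta(1+o(1))+\theta c/q=\theta(\beta+o(1))$. Thus $z^{\rm part}/z^{\rm CDLP}\le\beta/(2\beta-1)+o(1)$.

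*Tightness of (a).* Let $c=\beta+\sqrt q$. Then $\beta-o(1)\le z^{\rm CDLP}\le\beta+c/q$. Ignoring capacity, offering $\mathcal J$ throughout would earn $q(1+o(1))>z^{\rm CDLP}$. Hence capacity binds in every optimal solution, since otherwise mixing in a small weight on $\mathcal J$ would improve it.

The planned cheap sales are therefore at least $c-\beta=\sqrt q$. For large $\theta$, the planned partitioned policy has $B\ge\theta\sqrt q-q^2\ge\theta\sqrt q/2$. By (A.10), its expected revenue is at most $\theta(1+o(1))+\theta c/q=\theta(1+o(1))$. Its asymptotic ratio is thus at most $1/\beta+o(1)$. □

### A.6. Proof of Theorem 4

For a Markov chain model, let $\mathbf R:=\mathbf I-\boldsymbol\rho^\top$. Then $\mathbf R^{-1}=\sum_{k\ge0}(\boldsymbol\rho^\top)^k\ge\mathbf 0$. For $j\notin S$, let $\zeta_{j:S}\ge0$ be the expected number of visits to $j$ when $S$ is offered. The balance equations (Feldman and Topaloglu 2017) are
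$$\mathbf P_S+\mathbf R\boldsymbol\zeta_S=\boldsymbol\gamma,\qquad P_{j:S}=0\ \ (j\notin S),\qquad\zeta_{j:S}=0\ \ (j\in S).\tag{A.11}$$
They have only one real solution. Indeed, the rows outside $S$ determine $\boldsymbol\zeta_S$, because every principal submatrix of $\boldsymbol\rho$ has spectral radius less than $1$. The rows in $S$ then determine $\mathbf P_S$.

*Part (a).* Let $\bar{\boldsymbol\zeta}:=\lambda T_\mu\sum_S\alpha^*(S)\boldsymbol\zeta_S$ and $\mathbf V:=\theta\lambda\langle\boldsymbol\zeta_{S(\cdot)}\rangle$. By (A.11),
$$\mathbf b+\mathbf R\bar{\boldsymbol\zeta}=\lambda T_\mu\boldsymbol\gamma,\qquad\mathbf X(t)+\mathbf R\mathbf V(t)=\theta\lambda\langle1\rangle(t)\,\boldsymbol\gamma.\tag{A.12}$$
Let $\delta_j:=\max\{0,\ \max_tV_j(t)-\theta\bar\zeta_j\}$. The integrand of $V_j$ is positive only when $j$ is closed. At such times $X_j\ge\theta b_j-\Delta$, so (A.12) gives
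$$V_j\le\theta\lambda T_\mu\gamma_j+\sum_i\rho_{ij}(\theta\bar\zeta_i+\delta_i)-\theta b_j+\Delta=\theta\bar\zeta_j+\sum_i\rho_{ij}\delta_i+\Delta.$$
The right side is nonnegative, so by Lemma A.2 this bound holds at all times. Hence $\mathbf R\boldsymbol\delta\le\Delta\mathbf 1$, and therefore
$$\mathbf V(T)-\theta\bar{\boldsymbol\zeta}\le\boldsymbol\delta\le\Delta\mathbf R^{-1}\mathbf 1.$$
At time $T$, (A.12) and the booking limits give
$$\mathbf R\big(\theta\bar{\boldsymbol\zeta}-\mathbf V(T)\big)=\mathbf X(T)-\theta\mathbf b\le\Delta\mathbf 1.\tag{A.13}$$
Thus $\theta\bar{\boldsymbol\zeta}-\mathbf V(T)\le\Delta\mathbf R^{-1}\mathbf 1$ as well. With these two bounds, the equality in (A.13) yields $X_j(T)\gtrsim\theta b_j$ for all $j$. Now apply (A.1).

*Part (b).* Suppose that $z^{\rm part}=z^{\rm CDLP}$ on every network with one flight per product. We show that the choice model is a Markov chain model.

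*Step 1: a supporting hyperplane for each product.* Let $\mathcal K$ be the convex hull of the vectors $\mathbf P_S$. Let $p:=\min\{P_{i:S}:i\in S\}>0$ and $\varepsilon:=p/(2n)$. The point $\varepsilon\mathbf 1$ is interior to the simplex with vertices $\mathbf 0$ and $\mathbf P_{\{i\}}$, $i\in\mathcal J$. Hence it is interior to $\mathcal K$.

Fix $j$, and increase the $j$th coordinate of $\varepsilon\mathbf 1$ until reaching a boundary point $\mathbf s$ of $\mathcal K$. Let $\boldsymbol\pi^j\cdot\mathbf x\le\eta_j$ be a supporting inequality for $\mathcal K$ at $\mathbf s$. It is strict at $\varepsilon\mathbf 1$, so $\pi^j_j>0$. Also, $\eta_j\ge\boldsymbol\pi^j\cdot\mathbf P_{\{j\}}>0$.

*Step 2: every assortment containing $j$ lies on this hyperplane.* Give each product $i$ its own flight with capacity $\lambda T_\mu s_i$. Since fares are positive, the optimal solutions of (1) are exactly those with $\sum_S\alpha(S)\mathbf P_S=\mathbf s$. Take the one provided by Proposition 2.

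Every $S$ in its support satisfies $\boldsymbol\pi^j\cdot\mathbf P_S=\eta_j$, so $\alpha(\varnothing)=0$. Each $i\ne j$ is offered with $\alpha$-probability at most $\varepsilon/p=1/(2n)$. It follows that $\alpha(\{j\})>0$. All sales are positive, so repeated use of (3) puts every superset of $\{j\}$ in the support. Thus
$$\boldsymbol\pi^j\cdot\mathbf P_S=\eta_j\qquad\text{whenever }j\in S.\tag{A.14}$$

*Step 3: the Markov chain.* As in Blanchet et al. (2016), let $\boldsymbol\gamma:=\mathbf P_{\mathcal J}$, $\rho_{ii}:=0$, and $\rho_{ij}:=(P_{j:\mathcal J\setminus\{i\}}-\gamma_j)/\gamma_i$ for $j\ne i$. By Assumption 2, $\boldsymbol\rho\ge\mathbf 0$ and
$$\sum_j\rho_{ij}=1-\frac{P_{0:\mathcal J\setminus\{i\}}-P_{0:\mathcal J}}{\gamma_i}<1.$$
The $i$th column of $\mathbf R=\mathbf I-\boldsymbol\rho^\top$ is $(\mathbf P_{\mathcal J}-\mathbf P_{\mathcal J\setminus\{i\}})/\gamma_i$. By (A.14), this column is orthogonal to $\boldsymbol\pi^j$ for every $j\ne i$.

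Let $\boldsymbol\Pi$ be the matrix with rows $\boldsymbol\pi^j$. Then $\boldsymbol\Pi\mathbf R$ is diagonal. Its diagonal entries are nonzero, because $\mathbf R$ is invertible and no row of $\boldsymbol\Pi$ is zero.

For any $S$, define $\boldsymbol\zeta_S:=\mathbf R^{-1}(\boldsymbol\gamma-\mathbf P_S)$. For $j\in S$, (A.14) gives
$$(\boldsymbol\Pi\mathbf R)_{jj}\,\zeta_{j:S}=\boldsymbol\pi^j\cdot(\mathbf P_{\mathcal J}-\mathbf P_S)=0,$$
so $\zeta_{j:S}=0$. Hence $(\mathbf P_S,\boldsymbol\zeta_S)$ solves (A.11) for every $S$. By uniqueness, the choice model is the Markov chain model with parameters $(\boldsymbol\gamma,\boldsymbol\rho)$. □
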